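\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Revenue of Partial Commitment in Repeated Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers a fresh item in every round to a buyer whose private value is
drawn once. She can promise only that the price will not rise after a purchase.
Devanur, Peres and Sivan computed her revenue for the uniform distribution. We
ask what the promise guarantees for \emph{every} atomless bounded distribution,
in equilibria where the price stays put after the first purchase. In units of the
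one-round monopoly revenue, the guarantee for $n$ rounds lies between
$\sqrt{2n/\pi}$ and $\sqrt n$, and equals $1+1/e$ for $n=2$. For finitely many
rounds with arbitrary weights, it is within constant factors of the Euclidean
norm of the weights. For stationary equilibria with discount factor $1-\delta$,
we determine it exactly for every $\delta$; it is $\kappa/\sqrt\delta+O(1)$ with
$\kappa=0.924\ldots$. This also gives the exact worst-case ratio of stationary
equilibrium profit to commitment profit in durable goods monopoly. The proofs
rest on a duality between the seller's problem and a queue.
\end{abstract}

\section{Introduction}
A buyer who expects to meet a seller again has a reason to hide his value, and
this can cost the seller most of her revenue. Devanur, Peres and
Sivan~\cite{DPS} study a modest remedy: the seller promises never to raise a
price that has been accepted. They compute what this earns when demand is linear.
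But the seller remains free to cut prices, and how much that freedom hurts her
depends on the shape of demand. In this paper we find out how much it can hurt.

\paragraph{Questions we study.}
Does the promise secure revenue that grows with the horizon, uniformly over all
distributions? At what rate, and which distributions are the worst?

\begin{definition}
In a \emph{partial commitment game}, the buyer's private value is drawn once from
a known atomless distribution $F$ whose support has endpoints
$0\le\ell<h<\infty$. In each round the seller posts a nonnegative price for a
costless item, and the buyer accepts or rejects. No price may exceed one accepted
earlier. Both players maximize a weighted sum of their payoffs in the rounds,
with common positive weights. The \emph{$n$ rounds game} has $n$ weights equal to
$1$. The \emph{discounted game} has weights $1,\beta,\beta^2,\dots$, where
$\beta=1-\delta\in(0,1)$.
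\end{definition}

\begin{definition}
A Perfect Bayesian Equilibrium (PBE) is \emph{price-holding} if, whenever the
first purchase occurs at a price $p$, the seller goes on to post $\min(p,h)$ in
every later round and the buyer buys exactly when his value is at least the
price.
\end{definition}

The equilibria that \cite{DPS} analyze under partial commitment hold the price in
this way. From now on, \emph{equilibrium} means a price-holding PBE, in which the
seller may randomize. In the discounted game we also require it to be
\emph{stationary}: before the first purchase, the buyer's threshold depends only
on the current price. We make no claim about other PBEs.

\paragraph{The revenue guarantee.}
Let $M=\max_p p(1-F(p))$ be the one-round monopoly revenue. Full commitment earns
$M$ times the sum of the weights, and no PBE earns more~\cite{BB,DPS}. The
\emph{guarantee} of a game is the infimum of $\text{revenue}/M$ over all $F$ and
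all equilibria. We write $\Gamma_n$ for the $n$ rounds game, $\Gamma(q)$ for a
finite weight vector $q$, and $\Gamma_\delta$ for the discounted game. The
distribution may be tailored to the weights, so it is not evident that
$\Gamma_n$ is even unbounded. For $U[0,1]$, the results of~\cite{DPS} give
$\text{revenue}/M\sim 2\sqrt{2n}$ with $n$ rounds and $\sim 2/\sqrt\delta$ with
discounting.

\paragraph{Our results.}
The square root found for linear demand turns out to be a floor for all
distributions.

\paragraph{1. Finite horizon.}
For every $n$ (Theorem~\ref{thm:finite}),
\[
\sqrt{2n/\pi}\ \le\ \sum_{j=0}^{n-1}\frac{j^je^{-j}}{j!}\ \le\ \Gamma_n\ \le\ \sqrt n .
\]
For $n=2$ the sum is exact, and $\Gamma_2=1+1/e$. For $n\ge3$ we do not determine
$\Gamma_n$; our bounds differ by a factor below $1.26$.

\paragraph{2. Arbitrary weights.}
For every finite $q$ we have $\frac12\|q\|_2\le\Gamma(q)\le2\sqrt2\,\|q\|_2$
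(Theorem~\ref{thm:weights}). Full commitment is worth the $\ell_1$ norm of the
weights, and partial commitment guarantees their $\ell_2$ norm up to constants.

\paragraph{3. Time discounted infinite horizon.}
For every $\delta$, the guaranteed fraction $\delta\Gamma_\delta$ of the full
commitment revenue equals a minimal hitting probability of an explicit Markov
chain (Theorem~\ref{thm:disc}). The fraction is exactly $e^{-\beta}$ for
$\beta\le0.567\ldots$, and it is $\kappa\sqrt\delta+O(\delta)$ as $\delta\to0$,
where $\kappa=0.924\ldots$. The same fraction is the worst case for stationary
equilibria in bargaining and in durable goods monopoly. It is therefore a sharp
limit on how fast the Coase conjecture can take effect.

\paragraph{The method.}
The seller's revenue obeys a recursion that is not monotone: a larger
continuation revenue can lower her current revenue. So we cannot simply compare
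$F$ with a solvable distribution. Instead we discard the types below the monopoly
price and take a Legendre transform. The recursion then implies a \emph{linear}
inequality, which makes the transformed revenue a supermartingale along a queue.
The hard distributions are built to turn this inequality into an equality.

\subsection{Related Work}
\paragraph{Bargaining and durable goods monopoly.}
The closest work is~\cite{DPS}, from which we take the game, the benchmark and
the link to bargaining. Stokey~\cite{Sto} and Sobel and Takahashi~\cite{ST} solve
parametric examples, including linear demand, where the square root rate is
visible. The revenue recursion and the general equilibrium theory are due to
Fudenberg, Levine and Tirole~\cite{FLT}, Gul, Sonnenschein and Wilson~\cite{GSW},
and Ausubel and Deneckere~\cite{AD}. Their proofs of the Coase conjecture bound
profit from above as $\delta\to0$. We bound it from below, for each $\delta$ and
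uniformly in $F$, and we know of no earlier tight bound of this kind.
Dilm\'e~\cite{Dil} solves the case of two values. Berbeglia, Sloan and
Vetta~\cite{BSV} compare finite horizon profit with static monopoly profit in a
different model, with finitely many consumers whose values are known.

\paragraph{Repeated sales without commitment.}
This line of work begins with Hart and Tirole~\cite{HT} and Schmidt~\cite{Sch}.
Later papers obtain approximations to the commitment revenue by adding competing
buyers~\cite{ILPT} or naive ones~\cite{PPT}. We keep a single strategic buyer.

\paragraph{Tools from probability.}
We use Lindley's recursion for queues~\cite{Lin} and the Kac--Spitzer formula for
the maximum of a random walk~\cite{Spi}. The truncation in the proof of
Theorem~\ref{thm:disc} is borrowed from branching systems with
selection~\cite{DR}. The number $\sqrt2\kappa=1.3069\ldots$ is known as the sharp
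constant in a martingale inequality of Davis~\cite{Dav}, and it also governs
anytime prediction with two experts~\cite{HLPR}.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the revenue recursion.
Sections~\ref{sec:finite} and~\ref{sec:disc} treat finite and infinite horizons,
and Section~\ref{sec:open} lists open problems. Appendix~\ref{app} derives the
recursion.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Numbering convention.}
In a finite game we count rounds backwards. The first has weight $q_n$, the last
has weight $q_1$, and $S_k=q_1+\dots+q_k$.

\paragraph{Beliefs and buyer types.}
The buyer's type is his quantile $u$, which is uniform on $[0,1]$. His value
$v(u)$ is strictly increasing and right-continuous, and $M=\max_u(1-u)v(u)$. We
may also spread the types over any other interval and measure revenue with
Lebesgue measure, since this does not change $\text{revenue}/M$. Beliefs change
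only with the buyer's responses. They follow Bayes' rule after responses of
positive probability and are otherwise unrestricted.

\paragraph{Reduction to bargaining.}
Suppose nothing has been bought, the remaining weight is $S$, and the price is
$p$. Call $Q=Sp$ the \emph{offer}. In a price-holding PBE, a buyer with $v<p$
rejects. If a buyer with $v\ge p$ accepts, he gets $Sv-Q$ and the seller gets $Q$.
So play up to the first purchase is a PBE of the bargaining game with these
payoffs.

Conversely, as in~\cite{DPS}, every PBE of that game extends to a price-holding
PBE. After a purchase the seller posts the smaller of $h$ and the lowest accepted
price, the buyer responds myopically, and a response of probability zero leads to
the belief $v=h$.

In the discounted game we use current values, so $S=1/\delta$. Stationarity means
that there is a function $\sigma$ such that, after any sequence of rejections of
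positive probability, an offer $Q$ is accepted by the remaining types above
$\sigma(Q)$ and rejected by those below.

\paragraph{The revenue recursion.}
Call a function on $[0,1]$ \emph{admissible} if it is convex, nondecreasing and
Lipschitz. We write $g'$ for the right derivative (the left derivative at $1$).
For admissible $g$ and nondecreasing right-continuous $w\ge0$, let
\[
T_wg(x)=\max_{0\le s\le x}\big\{g(s)+(x-s)\big(w(s)+g'(s)\big)\big\}.
\]
Here the seller faces the types $[0,x]$ and sells to those above the cutoff $s$.
The cutoff type will pay his value $w(s)$ for the current item, plus the next
offer $g'(s)$.

The maximum is attained, by upper semicontinuity. A line with $s>x$ has height at
most $g(x)$ at $x$, so allowing all $s\in[0,1]$ changes nothing. Thus $T_wg$ is an
upper envelope of lines and is admissible. Convexity of $g$ also gives
\begin{equation}\label{eq:sandwich}
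g(x)\le T_wg(x)\le g(x)+\max_{s\le x}(x-s)w(s).
\end{equation}
The next lemma is essentially classical~\cite{FLT,GSW,AD}. Appendix~\ref{app}
proves it in the form we need. Let $M_x=\max_{s\le x}(x-s)v(s)$.

\begin{lemma}\label{lem:rec}
(a) Every finite game has an equilibrium. All its equilibria have revenue
$V_n(1)$, where $V_0=0$ and $V_k=T_{q_kv}V_{k-1}$. Moreover $V_k'\le S_kh$ and
$S_kv(0)x\le V_k(x)\le S_kM_x$.

(b) The discounted game has an equilibrium. Each equilibrium has revenue $V(1)$
for an admissible $V$ with $V=T_v(\beta V)$. Moreover $V'\le h/\delta$ and
$v(0)x/\delta\le V(x)\le M_x/\delta$.
\end{lemma}

\paragraph{An identity for exponentials.}
Throughout, $Z,Z_1,Z_2,\dots$ are independent exponential variables of mean $1$.

\begin{fact}\label{fact:exp}
Let $P\ge0$, $q>0$ and $X=(P-qZ)^+$. Let $\phi$ be Lipschitz on $[0,P]$, and let
$\dot\phi$ equal its derivative almost everywhere, with $\dot\phi(0)=0$. Then
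$\E[\phi(X)+q\dot\phi(X)]=\phi(P)$.
\end{fact}
\begin{proof}
$X$ has mass $e^{-P/q}$ at $0$ and density $e^{(x-P)/q}/q$ on $(0,P)$. So the
expectation is
$e^{-P/q}\phi(0)+\int_0^P\frac{d}{dx}\big(e^{(x-P)/q}\phi(x)\big)\,dx=\phi(P)$.
\end{proof}

\section{Finite horizon}\label{sec:finite}
\subsection{A revenue lower bound}
Let $u^*$ attain $M=(1-u^*)v(u^*)$. For admissible $g$, define
$\hat g(y)=g\big(u^*+(1-u^*)y\big)/M$ on $[0,1]$. Keeping only the cutoffs
$s\ge u^*$, for which $v(s)\ge v(u^*)$, we get
\begin{equation}\label{eq:norm}
\widehat{T_{qv}g}\ \ge\ T_q\hat g ,
\end{equation}
where $T_q$ uses the constant function $w\equiv q$. This removes the
distribution. However, \eqref{eq:norm} cannot be iterated directly, because $T_q$
is not monotone. For instance, $y\le(1+y^2)/2$, but the images of these functions
under $T_1$ take the values $2$ and $3/2$ at $y=1$. We pass instead to the
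Legendre transform
\[
g^*(P)=\max_{0\le y\le1}\{Py-g(y)\}.
\]

\begin{lemma}\label{lem:key}
If $f,g$ are admissible and $f\ge T_qg$, then for every $P\ge0$,
\[
g^*(P)\ \ge\ \E f^*\big(q+(P-qZ)^+\big).
\]
\end{lemma}
\begin{proof}
For $x\ge0$, let $z=z(x)$ be the smallest maximizer of $xy-g(y)$. Then $z(\cdot)$
is almost everywhere the derivative of $g^*$, and $z(0)=0$ because $g$ is
nondecreasing. Also $x$ is a subgradient of $g$ at $z$. We claim that
\[
f(y)\ge g(z)+(y-z)(x+q)\qquad\text{for all }y\in[0,1].
\]
For $y>z$, use the cutoff $z$ in $T_qg$ together with $g'(z)\ge x$. For $y\le z$,
the right side is at most $g(z)+(y-z)x\le g(y)\le f(y)$. The claim gives
\[
f^*(x+q)\le(x+q)z-g(z)=g^*(x)+qz(x).
\]
Put $x=(P-qZ)^+$, take expectations, and apply Fact~\ref{fact:exp} to $g^*$.
\end{proof}

\begin{proposition}\label{prop:queue}
Let $Y_0=0$ and $Y_k=q_k+(Y_{k-1}-q_kZ_k)^+$. Then $\Gamma(q)\ge\E Y_n$.
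\end{proposition}
\begin{proof}
Let $f_k=\hat V_k$. By \eqref{eq:norm} and Lemma~\ref{lem:key}, the sequence
$f_k^*(Y_k)$ is a supermartingale. It starts at $f_0^*(0)=0$. Since
$f_n^*(P)\ge P-f_n(1)$, we obtain $0\ge\E Y_n-V_n(1)/M$.
\end{proof}

With unit weights, $Y_n$ is the time that the $n$-th customer spends in an
initially empty queue with unit service times and Poisson arrivals of rate $1$.

\subsection{Hard distributions}
The hard distributions have a narrow cluster of values near $1$ and a large
population of lower values, which tempts the seller to cut her price.

Fix a continuous strictly increasing $r:[0,1]\to[0,1]$ with $r(0)=0$, and let
$D(x)=\int_x^1r$. For $\eps\in(0,1)$, define $F_\eps$ by spreading the types over
$[-D(\eps)/\eps,\,1]$, with
\[
v\big(-D(x)/x\big)=x\quad(\eps\le x\le1),\qquad v(y)=1+\eps y\quad(0\le y\le1).
\]
This $v$ is continuous and strictly increasing, so $F_\eps$ is atomless. The
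price $1$ shows that $M\ge1$. As $\eps\to0$, the recursion on $[0,1]$ will
converge to the operator
\[
\Psi g(y)=\max\Big\{g(0)+\max_{0\le x\le1}\big(xy+D(x)\big),\ T_1g(y)\Big\}.
\]
We treat the discounted game at the same time.

\begin{lemma}\label{lem:hard}
(a) $\Gamma_n\le(\Psi^n0)(1)$.
(b) If $f$ is admissible and $f=\Psi(\beta f)$, then $\Gamma_\delta\le f(1)$.
\end{lemma}
\begin{proof}
\textbf{The recursion for $F_\eps$.}
When the remaining types are those below some $y\le0$, a one-round price
$x\in[\eps,v(y)]$ earns $xy+D(x)$. This is largest at the lowest value $x=\eps$.
So the upper and lower bounds in Lemma~\ref{lem:rec} coincide, and for $y\le0$,
\[
V_k(y)=k\big(\eps y+D(\eps)\big),\qquad V(y)=\big(\eps y+D(\eps)\big)/\delta .
\]
Let $g$ be $V_{k-1}$ or $\beta V$. On $y\le0$ it is affine with slope $O(\eps)$,
where constants may depend on $n$ or $\delta$. For $y\in[0,1]$, the cutoff
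$s=-D(x)/x<0$ therefore contributes $g(0)+xy+D(x)+O(\eps)$ to $T_vg(y)$. Letting
$x$ range over all of $[0,1]$ changes the supremum by $O(\eps)$. The cutoffs
$s\ge0$ contribute $T_1g(y)+O(\eps)$. Hence, uniformly on $[0,1]$,
\begin{equation}\label{eq:approx}
V_k=\Psi V_{k-1}+O(\eps),\qquad V=\Psi(\beta V)+O(\eps).
\end{equation}

\textbf{Passing to the limit.}
Suppose that admissible functions $g_j$ with a common Lipschitz constant converge
uniformly to $g$. We claim $T_1g_j\to T_1g$. If $s_j\to s<1$, convexity gives
$\limsup g_j'(s_j)\le g'(s)$. Applied to maximizers, this yields
$\limsup T_1g_j(y)\le T_1g(y)$; the case $s_j\to y$ is immediate. For the reverse
inequality, $y=0$ is trivial. For $y>0$, right-continuity shows that $T_1g(y)$ is
also the supremum over those $s\in(0,y)$ where $g$ is differentiable, and there
$g_j'(s)\to g'(s)$. The convergence is uniform because the slopes are bounded.
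Thus $\Psi g_j\to\Psi g$ uniformly.

By \eqref{eq:approx} and induction, $V_n\to\Psi^n0$ on $[0,1]$ as $\eps\to0$.
Since $M\ge1$, this proves (a). In the discounted game, choose any equilibrium for
each $\eps$. By Arzel\`a--Ascoli, a subsequence of the functions $V$ converges on
$[0,1]$ to an admissible solution of $f=\Psi(\beta f)$. So (b) follows if there is
only one solution.

\textbf{Uniqueness.}
Take two solutions, both with slopes at most $L$, and let
$0<\eta<D(0)/(1+L)$. Each has $f(0)=D(0)/\delta$. A cutoff $s\in(y-\eta,y]$
contributes at most $\beta f(y)+\eta(1+L)<f(y)$ to $T_1(\beta f)(y)$, and can be
dropped from the equation. So $f(y)$ is determined by the restriction of $f$ to
$[0,(y-\eta/2)^+]$. By induction, the solutions agree on $[0,j\eta/2]\cap[0,1]$
for every $j$.
\end{proof}

The operator $\Psi$ is easy to evaluate on envelopes of lines.

\begin{fact}\label{fact:env}
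Let $A$ be continuously differentiable on $[0,c]$, with $A'$ strictly increasing
and $A'(0)=0$; we allow $c=0$. If $g(y)=\max_{0\le P\le c}\{Py-A(P)\}$, then
$\Psi g(y)=\max_{0\le P\le c+1}\{Py-\tilde A(P)\}$, where
\[
\tilde A(x)=A(0)-D(x)\quad(0\le x\le1),\qquad
\tilde A(1+P)=A(P)+A'(P)\quad(0\le P\le c).
\]
\end{fact}
\begin{proof}
Since $g(0)=-A(0)$, the first term of $\Psi g$ gives the slopes in $[0,1]$. For
the second term, extend $g$ to $[0,\infty)$ by the same formula. At $s=A'(P)$ we
have $g(s)=Ps-A(P)$ and $g'(s)=P$, so this cutoff gives the line
$(1+P)y-A(P)-A'(P)$. As before, including cutoffs above $y$ changes nothing.
Beyond $A'(c)$ the function $g$ is affine. A cutoff $s\in(A'(c),y]$ thus gives
$g(y)+y-s$, which is less than what the cutoff $A'(c)$ gives.
\end{proof}

\subsection{The $n$ rounds game}
\begin{theorem}\label{thm:finite}
For every $n\ge1$, the guarantee over atomless bounded distributions and
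price-holding PBEs satisfies (with $0^0=1$)
\[
\sqrt{2n/\pi}\ \le\ \sum_{j=0}^{n-1}\frac{j^je^{-j}}{j!}\ \le\ \Gamma_n\ \le\ \sqrt n .
\]
Moreover, $\Gamma_2=1+1/e$.
\end{theorem}
\begin{proof}
\textbf{Lower bound.}
Let $G_j=Z_1+\dots+Z_j$ and $W_j=j-G_j$. We have $Y_1=1$ and
$Y_k-1=\big((Y_{k-1}-1)+1-Z_k\big)^+$. Unrolling this recursion and reversing the
increments shows that $Y_n-1$ has the law of $\max_{0\le j<n}W_j$. For any random
walk with i.i.d.\ integrable steps, the Kac--Spitzer formula~\cite{Spi} states
that $\E\max_{0\le j<n}W_j=\sum_{j=1}^{n-1}\E[W_j^+]/j$. In our case
\[
\E[W_j^+]/j=\Pr[G_j\le j]-\Pr[G_{j+1}\le j]=\frac{j^je^{-j}}{j!}.
\]
So the sum in the theorem is $\E Y_n$, and Proposition~\ref{prop:queue} applies.

For $j\ge1$, Stirling's bound $j!\le\sqrt{2\pi j}\,(j/e)^je^{1/(12j)}$ and the
inequality $je^{1/(6j)}\le j+\frac14$ give
\[
\frac{j^je^{-j}}{j!}\ge\frac{\sqrt{2/\pi}}{\sqrt{4j+1}}
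\ge\sqrt{2/\pi}\,\big(\sqrt{j+1}-\sqrt j\big).
\]
This holds for $j=0$ too, and the right side telescopes.

\textbf{Upper bound.}
Let $\lambda=1/(2\sqrt n)$ and $r(x)=2\lambda x$, so that $D(x)=\lambda(1-x^2)$.
Let $A_k(P)=\lambda(P^2-k)$ on $[0,k]$. Both formulas in Fact~\ref{fact:env} give
$\tilde A_{k-1}=A_k$. Hence
\[
(\Psi^n0)(1)=\max_{0\le P\le n}\{P-\lambda P^2+\lambda n\}
=\frac1{4\lambda}+\lambda n=\sqrt n ,
\]
and Lemma~\ref{lem:hard} applies.

\textbf{Two rounds.}
Let $r(x)=1-e^{-x}$. Starting from $A_0=0$, Fact~\ref{fact:env} gives
$A_1(x)=-D(x)=x+e^{-x}-1-1/e$. Applying it again gives $A_2(x)=-1/e-D(x)$ and
$A_2(1+x)=x-1/e$ for $x\in[0,1]$. Since $x+D(x)\le1$, the maximum of $P-A_2(P)$ is
$1+1/e$. This matches the lower bound.
\end{proof}

\subsection{Arbitrary weights}
\begin{theorem}\label{thm:weights}
For every finite vector $q$ of positive weights, the guarantee over atomless
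bounded distributions and price-holding PBEs satisfies
$\frac12\|q\|_2\le\Gamma(q)\le2\sqrt2\,\|q\|_2$.
\end{theorem}
\begin{proof}
Let $\tau_k=(q_1^2+\dots+q_k^2)^{1/2}$. Fact~\ref{fact:exp}, applied to $x^2$ and
$x^3$, gives
\[
\E Y_k^2=\E Y_{k-1}^2+q_k^2,\qquad \E Y_k^3=\E Y_{k-1}^3+3q_k^2\,\E Y_k-2q_k^3 .
\]
So $\E Y_k^2=\tau_k^2$ and $\E Y_k\le\tau_k$. Put $t=q_k/\tau_k\le1$. Using
$(1-t^2)^{3/2}\le(1-t^2)(1-t^2/2)$,
\[
\E Y_k^3-\E Y_{k-1}^3\le\tau_k^3(3t^2-2t^3)\le\tau_k^3(3t^2-t^4)
\le2(\tau_k^3-\tau_{k-1}^3).
\]
Hence $\E Y_n^3\le2\tau_n^3$. By Cauchy--Schwarz,
$\E Y_n\ge(\E Y_n^2)^2/\E Y_n^3\ge\tau_n/2$. Now apply
Proposition~\ref{prop:queue}.

For the upper bound take $U[0,1]$, where $M=1/4$. The recursion gives
$V_k(x)=P_kx^2/2$, with $P_0=0$ and
$d_k:=P_k-P_{k-1}=q_k^2/(2q_k+P_{k-1})$. Since $d_k\le q_k$, we have
$P_k^2-P_{k-1}^2=d_k(2P_{k-1}+d_k)\le2q_k^2$. So
$V_n(1)/M=2P_n\le2\sqrt2\,\tau_n$.
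\end{proof}

\begin{remark}
Suppose the game ends without warning after a bounded random number $N$ of
rounds, independent of the buyer's value. The $i$-th round then has weight
$\Pr[N\ge i]$. Full commitment earns $M\,\E N$, while the guarantee is of order
$\sqrt{\E\min(N,N')}$, where $N'$ is an independent copy of $N$.
\end{remark}

\section{Time discounted infinite horizon}\label{sec:disc}
With discounting, the queue loses a fraction $\delta$ of its content at each step:
\[
Y_i=1+(\beta Y_{i-1}-Z_i)^+ .
\]
Say that it \emph{empties} at a step $i\ge1$ if $Y_i=1$. For $1\le b<1/\delta$,
let $\omega(b)$ be the probability that, from $Y_0=b$, it empties before it
strictly exceeds $b$. Let $\kappa=0.924\ldots$ be the unique positive zero of
\[
H(x)=e^{x^2}-2x\int_0^xe^{t^2}dt .
\]

\begin{theorem}\label{thm:disc}
For every $\delta\in(0,1)$, the guarantee over atomless bounded distributions and
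stationary price-holding PBEs is given by
\[
\delta\,\Gamma_\delta=\min_{1\le b<1/\delta}\omega(b).
\]
Furthermore:
\begin{enumerate}
\item $\delta\Gamma_\delta=e^{-\beta}$ whenever $\beta\le e^{-\beta}$, that is,
for $\beta\le0.567\ldots$;
\item $1/\sqrt{2\delta}\le\Gamma_\delta\le1/\sqrt\delta$ for every $\delta$;
\item $\Gamma_\delta=\kappa/\sqrt\delta+O(1)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K\phi(y)=\E\phi\big(1+(\beta y-Z)^+\big)$, and let $mK$ be the law of $Y_1$
when $Y_0$ has law $m$.

\paragraph{Every $b$ gives an upper bound.}
Fix $b\in[1,1/\delta)$. For $P\in[0,b]$, let $r(P)$ be the probability that the
chain started at $P$ exceeds $b$ before it empties. Set $r(P)=1$ for $P>b$. From
any state in $[0,b]$ the chain empties at the next step with probability at least
$e^{-b}$. So one of the two events occurs almost surely, and
$r(b)=1-\omega(b)$. Conditioning on the first step,
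\begin{equation}\label{eq:first}
r(P)=\int_0^{\beta P}e^{x-\beta P}r(1+x)\,dx\qquad(0\le P\le b).
\end{equation}
Thus $r(0)=0$, and $r$ is Lipschitz on $[0,b]$ with
\begin{equation}\label{eq:delay}
r'(P)=\beta\big(r(1+\beta P)-r(P)\big)\quad\text{almost everywhere}.
\end{equation}
Running chains with the same $Z_i$ shows that $r$ is nondecreasing. It is positive
for $P>0$, since a run of small $Z_i$ drives the chain close to $1/\delta>b$. By
\eqref{eq:first}, $r(P)\le(1-e^{-\beta P})r(1+\beta P)<r(1+\beta P)$. So
\eqref{eq:delay} shows that $r$ is strictly increasing on $[0,b]$. We use its
restriction to $[0,1]$ to define $D$ and $\Psi$.

For $P\ge0$ let $A(P)=-D(0)/\delta+\int_0^Pr$. Then
\begin{equation}\label{eq:A}
A(1+\beta P)=\beta A(P)+r(P)\qquad(0\le P\le b),
\end{equation}
because the two sides agree at $0$, and their derivatives agree by
\eqref{eq:delay}. Beyond $b$ the function $A$ has slope $1$, so
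$A(1+\beta b)=A(b)+1-\delta b$. Substituting in \eqref{eq:A} gives
$\delta(b-A(b))=1-r(b)$. Therefore
\begin{equation}\label{eq:tail}
A(P)=P-\omega(b)/\delta\qquad(P\ge b).
\end{equation}

Let $f(y)=\max_{0\le P\le b}\{Py-A(P)\}$ on $[0,1]$. By \eqref{eq:tail}, allowing
larger $P$ does not change $f$. Since $r\le1$, we have $f(1)=\omega(b)/\delta$.
Now $\beta f$ is the envelope defined by $B(x)=\beta A(x/\beta)$ on
$[0,\beta b]$, and Fact~\ref{fact:env} applies to $B$. By \eqref{eq:A},
\[
\tilde B(x)=A(1)-D(x)=A(x)\quad(0\le x\le1),\qquad
\tilde B(1+x)=B(x)+B'(x)=A(1+x)\quad(0\le x\le\beta b).
\]
As $1+\beta b\ge b$, we conclude that $\Psi(\beta f)=f$. Lemma~\ref{lem:hard}
gives $\Gamma_\delta\le\omega(b)/\delta$. Applying Fact~\ref{fact:exp} to $B$, we
also get
\begin{equation}\label{eq:harm}
KA(P)=B(\beta P)=\beta A(P)\qquad(0\le P\le b).
\end{equation}

\paragraph{Choosing $b$.}
The chain preserves the interval $[1,1/\delta]$. Given a probability measure $m$
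on it, keep the lowest $\beta$ fraction of $mK$ and renormalize. That is, form the
measure with distribution function $y\mapsto\min\{1,(mK)([1,y])/\beta\}$. This is
a weakly continuous map of a compact convex set into itself. By the
Schauder--Tychonoff theorem it has a fixed point $m$.

Let $b$ be the top of the support of $m$. Then $mK=\beta m+\delta\nu$ for a
probability measure $\nu$ on $[b,1+\beta b]\subseteq[b,b+1]$. We have
$b<1/\delta$, since otherwise $mK$ would have an atom at $1/\delta$, whereas its
only atom is at $1$. For every continuous $\phi$,
\begin{equation}\label{eq:balance}
\delta\int\phi\,d\nu=\int(K\phi-\beta\phi)\,dm .
\end{equation}
Take $\phi$ to be the function $A$ built from this $b$. By \eqref{eq:harm} the
right side vanishes. By \eqref{eq:tail}, the mean of $\nu$ is therefore
$\omega(b)/\delta$.

\paragraph{The matching lower bound.}
Take any $F$ and any equilibrium, and now let $f=\hat V$. By Lemma~\ref{lem:rec}
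and \eqref{eq:norm}, $f\ge T_1(\beta f)$. Since
$(\beta f)^*(\beta P)=\beta f^*(P)$, Lemma~\ref{lem:key} says that
$Kf^*\le\beta f^*$. So \eqref{eq:balance} gives
\[
0\ \ge\ \int f^*\,d\nu\ \ge\ \int\big(P-f(1)\big)\,d\nu(P)
=\frac{\omega(b)}\delta-\frac{V(1)}M .
\]
Thus $\Gamma_\delta\ge\omega(b)/\delta$ for this $b$. Together with the upper
bounds, this proves the formula. It also shows that $\Gamma_\delta$ is the mean of
$\nu$, so $b\le\Gamma_\delta\le b+1$.

\paragraph{Proof of 1.}
If $\beta\le e^{-\beta}$, the point mass at $1$ is a fixed point, because the
chain stays at $1$ with probability $e^{-\beta}$. So we may take $b=1$, and
$\omega(1)=e^{-\beta}$.

\paragraph{Proof of 2.}
For $\phi(y)=y^2$, Fact~\ref{fact:exp} gives $K\phi(y)=\beta^2y^2+1$. Then
\eqref{eq:balance} reads
\[
\int y^2d\nu+\beta\int y^2dm=1/\delta .
\]
Hence $\Gamma_\delta^2\le1/\delta$. The variance of $\nu$ is at most $1/4$, and
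$m$ is supported in $[1,\Gamma_\delta]$. So
$1/\delta\le(2-\delta)\Gamma_\delta^2+1/4$, which implies
$\Gamma_\delta^2\ge1/(2\delta)$.

\paragraph{Proof of 3.}
We have $H'(x)=-2\int_0^xe^{t^2}dt$, $H''(x)=-2e^{x^2}$ and
$H(x)-xH'(x)=e^{x^2}$. For $\theta\in[\frac12,2]$ let
$\phi(y)=H(\theta\sqrt\delta\,y)$. This function is decreasing on $[0,\infty)$,
and $\phi'(0)=0$. On $[0,1+\delta^{-1/2}]$ we have $\phi''=O(\delta)$ and
$\phi'''=O(\delta^{3/2})$, with absolute constants.

By part 2, the support of $m$ lies in $[1,\delta^{-1/2}]$. Fix $y$ in that
interval, and let $X=(\beta y-Z)^+$ and $x=\theta\sqrt\delta\,y$. By Taylor's
theorem, $\phi(X+1)=\phi(X)+\phi'(X)+\frac12\phi''(\xi)$ for some
$\xi\in[X,X+1]$, and $|\xi-y|\le Z+2$. Fact~\ref{fact:exp} then gives
$K\phi(y)=\phi(\beta y)+\frac12\phi''(y)+O(\delta^{3/2})$. Also
$\phi(\beta y)=\phi(y)-\delta y\phi'(y)+O(\delta^2)$. Therefore
\[
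K\phi(y)-\beta\phi(y)
=\delta\Big(H(x)-xH'(x)+\frac{\theta^2}2H''(x)\Big)+O(\delta^{3/2})
=\delta(1-\theta^2)e^{x^2}+O(\delta^{3/2}).
\]
Let $C$ be a large absolute constant and let $\delta$ be small. For
$\theta=1-C\sqrt\delta$ this expression is positive on the support of $m$. So
\eqref{eq:balance} forces $\phi(b)>0$, that is, $\theta\sqrt\delta\,b<\kappa$. For
$\theta=1+C\sqrt\delta$ it is negative, which forces $\phi(b+1)<0$, that is,
$\theta\sqrt\delta\,(b+1)>\kappa$. Hence $b=\kappa/\sqrt\delta+O(1)$, and the same
holds for $\Gamma_\delta$.
\end{proof}

\begin{remark}[Durable goods monopoly]
Multiplying all payoffs by $\delta$ turns the discounted bargaining game of
Section~\ref{sec:prelim} into the standard sale of one durable good, whose
commitment profit is $M$. Theorem~\ref{thm:disc} therefore says that, for every
atomless bounded distribution, a durable goods monopolist keeps at least the
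fraction $\min_b\omega(b)$ of that profit in every stationary equilibrium. For no
discount factor can this fraction be improved.
\end{remark}

\section{Directions for further research}\label{sec:open}
The main gap is the constant in Theorem~\ref{thm:finite}: does $\Gamma_n/\sqrt n$
converge, and is the limit $\sqrt{2/\pi}$? In our hard distributions the low types
tempt the seller in the same way in every round. This is optimal with
discounting, but with a deadline a worse distribution might vary the temptation
over time. It would also be interesting to find the guarantee for regular
distributions, and to know what remains of it in PBEs where the seller may cut a
price that has been accepted.

\appendix
\section{Proof of the revenue recursion}\label{app}
We prove Lemma~\ref{lem:rec} in the bargaining game. The \emph{state} is $x$ when
the seller's belief is uniform on $[0,x]$, and revenues at that state are
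multiplied by $x$. As a function of his value, the buyer's payoff from accepting
has a strictly larger slope than his payoff from rejecting. So every offer has a
cutoff $s\in[0,x]$: the remaining types above it accept, and those below it
reject.

\paragraph{Finite games: the revenue.}
The bounds on $V_k$ follow by induction from the envelope description of $T_w$,
from \eqref{eq:sandwich}, and from the line with $s=0$. They imply
$V_k'(0)=S_kv(0)$.

We show by induction that in every PBE with $k$ rounds left and state $x>0$:
\begin{enumerate}
\item[(i)] the revenue is $V_k(x)$;
\item[(ii)] for some $\eta>0$, almost surely the offer is a subgradient of $V_k$
at $x$ and has cutoff at most $x-\eta$.
\end{enumerate}
Put $g=V_{k-1}$, $w=q_kv$ and $\gamma=w+g'$, which is strictly increasing.
Consider any offer $Q$, with cutoff $s$. It earns $g(s)+(x-s)Q$.

Suppose $s>0$. By (ii) for $k-1$, all types near or above $s$ would accept the
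next offer, and its mean $P$ is a subgradient of $g$ at $s$. (For $k=1$ take
$P=0$.) Such a type $u$ gains $w(u)+P-Q$ by accepting now rather than rejecting.
Consequently
\begin{equation}\label{eq:cutoff}
s>0\ \Rightarrow\ Q\ge\gamma(s-),\qquad\qquad s<x\ \Rightarrow\ Q\le\gamma(s).
\end{equation}
The second implication also holds for $s=0$, because then all types accept, and so
$Q\le S_kv(0)=\gamma(0)$.

By \eqref{eq:cutoff}, no offer earns more than $T_wg(x)$, and for every $z<x$ the
offer $\gamma(z)$ has cutoff exactly $z$. Cutoffs slightly below $x$ show that
$T_wg(x)>g(x)$, so the maximum defining $T_wg(x)$ is attained at some $z<x$. This
proves (i).

An optimal offer has $(x-s)Q\ge V_k(x)-g(x)>0$ and $Q\le S_kh$, which bounds $s$
away from $x$. By \eqref{eq:cutoff}, the line $y\mapsto g(s)+(y-s)Q$ lies below
$V_k$ for $y\ge s$, and below $g\le V_k$ for $y<s$. It touches $V_k$ at $x$. This
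proves (ii).

\paragraph{Finite games: existence.}
We follow the backward construction of~\cite{FLT}. Condition \eqref{eq:cutoff}
determines $s$ as a continuous function of $(x,Q)$, so revenue is continuous in
$(x,Q)$. Limits of optimal offers at nearby states are therefore optimal. Hence
both $V_k'(x-)$ and $V_k'(x)$ are optimal offers at state $x>0$.

After an offer $Q$ with $0<s<x$ is rejected, let the seller randomize between
$g'(s-)$ and $g'(s)$, with a mean $P$ such that $w(s-)\le Q-P\le w(s)$. This is
possible by \eqref{eq:cutoff}. If $s=x$, let her offer $g'(x-)$. If $s=0$, then
$Q\le S_kv(0)$; after a rejection let her believe $v=h$ and post $h$ from then on.
In each case the buyer's best response has cutoff $s$, and the seller's offers are
optimal.

\paragraph{The discounted game.}
A stationary (weak-Markov) equilibrium of the bargaining game exists for every
bounded value distribution and every discount factor~\cite[Theorem 4.2]{AD}. Fix
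any stationary equilibrium, and let $V(x)$ be the supremum of the seller's revenue
against $\sigma$ from state $x$. Then
\begin{equation}\label{eq:bellman}
V(x)=\sup_Q\big\{\beta V(s)+(x-s)Q\big\},\qquad s=\min(\sigma(Q),x).
\end{equation}
For a fixed sequence of offers, revenue is the integral over $[0,x]$ of payments
that lie in $[0,h/\delta]$ and do not depend on $x$. So $V(0)=0$, and $V$ is
nondecreasing and $h/\delta$-Lipschitz. Also $V(x)>0$ for $x>0$, because all types
above $x/2$ accept the offer $v(x/2)$.

An offer within $\delta V(x)/2$ of the supremum has $(x-s)Q\ge\delta V(x)/2$. So
it has $s\le x-\eta$, for some $\eta>0$ that does not depend on the offer. The
same offer at a state $y\ge s$ shows that $V(y)\ge\beta V(s)+(y-s)Q$. Taking a
limit of such lines, $V$ has a supporting line from below in a neighborhood of
each $x\in(0,1)$. A continuous function with this property is convex. It follows
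that (ii) holds for $V$ at every state that can be reached.

Now repeat the derivation of \eqref{eq:cutoff} at $x=1$, with $g=\beta V$ and
$w=v$. It gives \eqref{eq:cutoff} for $s=\sigma(Q)$, except for the case $s=0$. In
particular the offer $\gamma(z)$ has cutoff at most $z$, so
$V(x)\ge(x-z)\gamma(z)$ for $z<x$. Letting $z\downarrow0$ gives
$V'(0)\ge v(0)+\beta V'(0)$. Thus $V'(0)\ge v(0)/\delta$ and
$\gamma(0)\ge v(0)/\delta$, which settles the case $s=0$.

As in the finite case, \eqref{eq:cutoff} now turns \eqref{eq:bellman} into
$V=T_v(\beta V)$. The lower bound on $V$ follows from convexity, and the upper
bound from \eqref{eq:sandwich}. \qed

\end{document}
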